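# Sharp stage thresholds for optimal Poisson subsampling in linear quantile regression with longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal subsampling probabilities for longitudinal quantile regression depend on unknown conditional densities, which must be learned within the sampling budget. We determine when $k$ sampling stages suffice if $r$ of $n$ subjects can be measured, with $k$, the dimension $p$ and the number of visits fixed. We assume that the conditional quantiles are linear and satisfy a scale-free smoothness condition near the target level, that the residual signs have a common nonsingular covariance matrix, and that some design of size $r$ gives every subject leverage at most $h\to0$. The covariates and densities need not be bounded. Whenever $nh/r^{k-1}\to0$, a $k$-stage Poisson algorithm uniformly attains the A-optimal variance of an oracle that knows the densities. For $p\ge5$ and $n\ge4pr$, no $k$-stage scheme does so otherwise. With the usual leverage $h\asymp1/r$, a two-step algorithm can then be uniformly optimal exactly when $r/\sqrt n\to\infty$. In the same setting, the best worst-case ratio of squared error to oracle variance has order $\max(1,n/r^k)$ when $nh/r^k$ is small, and is infinite when $nh/r^k$ is large.

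## 1. Introduction

In a large longitudinal study, covariates are often available for every subject, while responses can be obtained for only a few. The accuracy of the analysis then depends on which subjects are measured. In quantile regression, the value of a subject depends on its covariates and also on the densities of its responses at the target quantile. These densities are unknown when sampling begins.

The standard remedy is a two-step algorithm, in which a pilot sample estimates the optimal probabilities and a second sample is drawn with them. Wang *et al.* [1] developed this approach for logistic regression, and Wang and Ma [2] and Ai *et al.* [3] studied quantile regression. Chaudhuri *et al.* [4] showed that two stages are nearly optimal for active likelihood estimation under regularity conditions. Wang and Xi [5] recently found the second-order optimal pilot size for smooth losses and bounded sampling rules.

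For longitudinal quantile regression, Li, Zhang and Yuan [6] derived A-optimal Poisson probabilities for density-weighted estimating equations of the type introduced by Jung [7]. Their probabilities involve a density matrix $\Gamma_i$ for every subject, which their algorithm replaces by the identity. This leaves open whether the optimum can be reached under heteroscedasticity.

Several related problems have been studied. Koenker and Zhao [8] estimated weights from the full sample in linear location–scale models. For mean regression, Wiens and Li [9] constructed asymptotically optimal sequential designs on a fixed finite set, and Chaudhuri *et al.* [10] obtained rates for active heteroscedastic regression with Gaussian covariates. Weltz *et al.* [11] allowed general designs, with a burn-in that grows with the ratio of the largest variance to the smallest. To our knowledge, no earlier result attains the oracle constant uniformly over designs and scale ratios, or identifies the number of stages that this requires.

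This paper makes three contributions, under the conditions of Section 2.

1. We construct a $k$-stage algorithm that attains the oracle variance when $h\to0$ and $nh=o(r^{k-1})$. This variance is never larger than the optimum in [6].
2. For $p\ge5$ and $n\ge4pr$, we prove that the condition $nh=o(r^{k-1})$ is necessary for all $k$-stage schemes and all estimators. There is no logarithmic gap.
3. In the same setting, we find the exact order of the loss with a smaller budget, and the point at which that loss becomes infinite.

Our pilot uses Forster's transform [12]. The idea of applying it repeatedly and removing the points that have been settled comes from work on halfspaces by Hopkins *et al.* [13] and Diakonikolas *et al.* [14]. It was combined with $\ell_1$ regression in [15]. The gain of a factor $r$ per stage has a precedent in multistage change-point estimation [16].

Section 2 describes the model and the oracle. Section 3 gives the algorithms and their guarantees, Section 4 gives the lower bounds, and Section 5 concludes. The proofs follow the references.

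## 2. Multistage subsampling for quantile regression

This section defines the oracle variance and the sampling schemes that compete with it.

### 2.1. Model and oracle variance

Subject $i=1,\dots,n$ has responses $Y_i=(y_{i1},\dots,y_{im})^\top$ and non-random covariates $X_i=(x_{i1},\dots,x_{im})^\top$, with $x_{ij}\in\mathbb R^p$. Subjects are independent. Let $F_{ij}$ be the distribution function of $y_{ij}$. Fix $\tau\in(0,1)$, $0<\eta\le\min(\tau,1-\tau)/3$ and $0<\nu\le\tau(1-\tau)$. We use the following conditions.

**(C1)** There is a continuously differentiable $\beta(\cdot)$ with $F_{ij}(x_{ij}^\top\beta(u))=u$ for all $i,j$ and $|u-\tau|\le\eta$.

**(C2)** The functions $\sigma_{ij}(u)=x_{ij}^\top\beta'(u)$ are positive on this interval, and
$$|\sigma_{ij}(u)/\sigma_{ij}(\tau)-1|\le|u-\tau|/(2\eta).$$

The target is $\beta_0=\beta(\tau)$. Write $\sigma_{ij}=\sigma_{ij}(\tau)$, so that $\Gamma_i=\operatorname{diag}(1/\sigma_{ij})$ contains the densities at the target quantile. Put $\psi_i(\beta)=\tau-1\{Y_i\le X_i\beta\}$, coordinatewise, and $\psi_i=\psi_i(\beta_0)$.

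**(C3)** $\operatorname{Cov}(\psi_i)=V_0\succeq\nu I$ for all $i$.

For an integer budget $r\le n$, define
$$J_i=X_i^\top\Gamma_iV_0^{-1}\Gamma_iX_i,\qquad M(\pi)=\sum_i\pi_iJ_i,\qquad \Pi_r=\Big\{\pi\in[0,1]^n:\sum_i\pi_i\le r\Big\}.$$

**(C4)** There is an unknown $\pi^\circ\in\Pi_r$ with $\max_i\operatorname{tr}\{J_iM(\pi^\circ)^{-1}\}\le h$.

Conditions (C1) and (C2) hold for small $\eta$ in the model $y_{ij}=x_{ij}^\top\beta_0+(x_{ij}^\top\gamma)e_{ij}$, provided $x_{ij}^\top\gamma>0$ and the errors share a marginal density that is positive and Lipschitz near its $\tau$-quantile $0$. They do not bound the ratios of the $\sigma_{ij}$. Condition (C1) is stronger than the single-level model of [6], and it is what links the densities of measured and unmeasured subjects. A common $V_0$ is also used in [6].

Condition (C4) prevents a single subject from dominating. Multiplying the leverages by $\pi_i^\circ$ and summing shows that $h\ge p/r$, so we take $p/r\le h\le1$ throughout. If the covariates and densities are bounded and $n^{-1}\sum_iJ_i$ has a positive definite limit, the uniform design gives $h\asymp1/r$.

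Under Poisson sampling with probabilities $\pi$, an estimating function $\sum_{i\in S}A_i\psi_i(\beta)$ has sandwich covariance
$$\Big(\sum_i\pi_iA_i\Gamma_iX_i\Big)^{-1}\Big(\sum_i\pi_iA_iV_0A_i^\top\Big)\Big(\sum_i\pi_iA_i\Gamma_iX_i\Big)^{-\top}.$$
By the Gauss–Markov theorem this is at least $M(\pi)^{-1}$, with equality for $A_i=X_i^\top\Gamma_iV_0^{-1}$. The *oracle variance* is therefore
$$v_r=\min_{\pi\in\Pi_r}\operatorname{tr}M(\pi)^{-1},$$
and $\pi^*$ denotes a minimizer. The estimator of [6] has $A_i=X_i^\top\Gamma_iR^{-1}/\pi_i$ for a working correlation $R$. Its optimal variance is thus at least $v_r$, even when the true $\Gamma_i$ are used.

### 2.2. Sampling schemes and efficiency

Let $\mathcal P=\mathcal P(n,r,h)$ be the class of all covariate arrays and response laws satisfying (C1)–(C4). A *$k$-stage scheme* knows the covariates and $r,h,\tau,\eta,\nu$. At each stage it uses a random seed and the earlier responses to choose a set of subjects, and it observes their responses. It measures at most $r$ subjects in total and returns an estimate $\tilde\beta$. Response-free subsampling without a pilot has $k=1$, and two-step algorithms have $k=2$.

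Since no moments are assumed, we use the truncated risk
$$\mathcal R_K=\sup_{\mathcal P}\operatorname E\min\{\|\tilde\beta-\beta_0\|^2/v_r,\ K\}.$$
A sequence of schemes is *efficient* if $\limsup\mathcal R_K\le1$ for every $K$. Larger losses are measured by
$$L_k=\inf\Big\{L:\ \text{some $k$-stage scheme has }\sup_{\mathcal P}P(\|\tilde\beta-\beta_0\|^2>Lv_r)\le1/5\Big\},$$
with $\inf\emptyset=\infty$. In asymptotic statements, $p,m,\tau,\eta,\nu$ are fixed.

## 3. Optimal Poisson subsampling with unknown densities

We first construct a single pilot stage, and then chain such stages into an efficient algorithm.

### 3.1. A scale-free pilot stage

We use the following form of Forster's theorem; see [13] and [14, Theorems 1.4 and 2.1]. Let $(x_{ij})_{(i,j)\in U}$ be a finite family of nonzero vectors in $\mathbb R^p$. There are a subspace $\mathcal V$ of dimension $d\ge1$ and a linear bijection $T:\mathcal V\to\mathbb R^d$ such that $W=\{(i,j)\in U:x_{ij}\in\mathcal V\}$ and $z_{ij}=Tx_{ij}/\|Tx_{ij}\|$ satisfy
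$$|W|\ge\frac dp|U|,\qquad \frac1{|W|}\sum_Wz_{ij}z_{ij}^\top\succeq\frac I{2d}.\tag{1}$$
For rational vectors, $\mathcal V$ and $T$ can be computed in polynomial time. Our covariates are nonzero by (C2).

Fix $\alpha\in(0,1/2]$ and $\delta\in(0,1/3]$. With a large absolute constant $C_1$, put
$$\vartheta=1-\frac1{4p},\qquad s_0=\frac{C_1mp^3}{\alpha^4\eta^2},\qquad D_0=20ps_0\log\frac p\delta,\qquad \chi_l=\log\frac p\delta+\frac lp .$$

**Algorithm 1. One pilot stage.** The input is a set $U$ of observations and numbers $N\ge|U|$ and $N'\ge D_0$. Let $l_0\ge0$ be the least integer with $N'\vartheta^{-l_0}\ge N$.

*Step 1: Sampling.* From the subjects represented in $U$, draw independent Poisson samples $P_1,\dots,P_{l_0}$, where $P_l$ has inclusion probability $q_l=s_0\chi_l\vartheta^{l-1}/N'$. Measure all these subjects and call them *drawn*.

*Step 2: Resolution.* For $l=l_0,\dots,1$, perform (a)–(c) if $|U|>N'\vartheta^{1-l}$, and then perform (d) in every case.

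- (a) Compute $W$, $d$, $T$ and $z_{ij}$ as in (1).
- (b) Using the $(i,j)\in W$ with $i\in P_l$, fit quantile regressions of $y_{ij}/\|Tx_{ij}\|$ on $z_{ij}$ at levels $\tau$ and $\tau+\alpha\eta$. Call the fits $\hat b_0$ and $\hat b_1$, and set $\hat g=(\hat b_1-\hat b_0)/(\alpha\eta)$.
- (c) Call $(i,j)\in W$ *resolved* if $|z_{ij}^\top\hat g|\ge\|\hat g\|/(2\sqrt d)$. For each such observation, record $\hat\mu_{ij}=(Tx_{ij})^\top\hat b_0$ and $\hat\sigma_{ij}=|(Tx_{ij})^\top\hat g|$, and remove it from $U$.
- (d) Remove from $U$ all observations of subjects in $P_l$.

**Theorem 3.1.** *Assume only (C1) and (C2). Algorithm 1 draws each subject with probability at most $D_0/N'$, so its expected sample size is at most $D_0N/N'$. It leaves at most $N'$ observations in $U$. With probability at least $1-\delta$, every resolved observation satisfies*
$$|F_{ij}(\hat\mu_{ij})-\tau|\le\alpha,\qquad|\hat\sigma_{ij}/\sigma_{ij}-1|\le\alpha.\tag{2}$$

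The responses of undrawn subjects are not used, so the algorithm can be applied again to the remaining set $U$.

### 3.2. An efficient algorithm

**Algorithm 2. Efficient subsampling in $k\ge2$ stages.** Choose a small $\rho>0$ and set
$$\alpha=\rho^4,\qquad\delta=\rho/k,\qquad N_*=\rho^3/h,\qquad N_s=N_*(nm/N_*)^{1-s/(k-1)}.$$

*Step 1: Pilot stages.* Starting from all observations, run Algorithm 1 with $(N,N')=(N_{s-1},N_s)$ for $s=1,\dots,k-1$. Let $R_0$ be the set of undrawn subjects whose observations are all resolved.

In the first stage, also measure an independent simple random sample $P_0$ of $\lceil\alpha^{-2}\rceil$ subjects. Let $\hat V$ be the average of $\hat\psi_i\hat\psi_i^\top$ over $P_0\cap R_0$, where $\hat\psi_{ij}=\tau-1\{y_{ij}\le\hat\mu_{ij}\}$. For $i\in R=R_0\setminus P_0$, put
$$\hat\Gamma_i=\operatorname{diag}(1/\hat\sigma_{ij}),\qquad \hat A_i=X_i^\top\hat\Gamma_i\hat V^{-1},\qquad\hat J_i=\hat A_i\hat\Gamma_iX_i .$$

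*Step 2: Subsampling.* Among $\pi\in\Pi_r$ supported on $R$, let $\pi^A$ minimize $\operatorname{tr}(\sum_i\pi_i\hat J_i)^{-1}$ and let $\pi^D$ maximize $\det\sum_i\pi_i\hat J_i$. Measure a Poisson sample with probabilities $\hat\pi=(1-3\rho)\pi^A+\rho\pi^D$. Assign each member independently to $S_1$ with probability $\rho$, and otherwise to $S_2$.

*Step 3: Estimation.* Let $\bar\beta$ be the $\tau$-quantile regression fit on $S_1$ with weights $1/\hat\sigma_{ij}$. Return
$$\tilde\beta=\bar\beta+\hat M^{-1}\sum_{i\in S_2}\hat A_i\psi_i(\bar\beta),\qquad\hat M=\sum_{i\in S_2}\hat J_i .$$
If a quantity is undefined or the budget would be exceeded, stop and return $0$.

**Theorem 3.2.** *For every $\epsilon>0$ there are $\rho$ and $D$, depending only on $\epsilon,p,m,\eta,\nu$, with the following property. Let $k\ge2$ and $D_k=Dk\log(2k)$. Suppose that (C1)–(C4) hold with*
$$h\le1/D_k,\qquad nh\le(r/D_k)^{k-1}.\tag{3}$$
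*Then there is an event $\Omega$ of probability at least $1-\epsilon$ such that Algorithm 2 satisfies*
$$\operatorname E\big[\|\tilde\beta-\beta_0\|^21_\Omega\big]\le(1+\epsilon)v_r .$$
*In particular, let $k$ be fixed, $h\to0$ and $nh/r^{k-1}\to0$. If $\rho\to0$ slowly enough, Algorithm 2 is efficient, and along every sequence in $\mathcal P$,*
$$\hat M^{1/2}(\tilde\beta-\beta_0)\xrightarrow{d}N(0,I),\qquad\operatorname{tr}(\hat M^{-1})/v_r\xrightarrow{P}1 .$$

The first assertion allows $k$ to grow. Taking $k=\lceil\log n\rceil+1$ and using $r\ge1/h$ gives efficiency whenever $h\log n\log\log n\to0$. For $h\asymp1/r$, a budget $r\gg\log n\log\log n$ is then enough.

### 3.3. Smaller budgets

When (3) fails, the subjects left unresolved by the pilots may carry most of the information. A variant of the algorithm first thins the population at random and then measures all unresolved subjects in the last stage. It is specified in the proof of the next theorem.

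**Theorem 3.3.** *For every $k\ge1$ there are $c,C>0$, depending only on $k,p,m,\eta,\nu$, such that $h\max(1,n/r^k)\le c$ implies*
$$L_k\le C\max(1,n/r^k).$$

## 4. Lower bounds for multistage subsampling

In this section we show that the threshold in Theorem 3.2 and the rate in Theorem 3.3 cannot be improved. The bounds cover arbitrary estimators and arbitrary sampling rules, Poisson or not.

**Theorem 4.1.** *Fix $k\ge1$ and $p\ge5$, and let $n\ge4pr$.*

*(a) If $h\to0$, every sequence of $k$-stage schemes has $\lim_{K\to\infty}\liminf\mathcal R_K\ge1$. If in addition $nh/r^{k-1}\not\to0$, no such sequence is efficient.*

*(b) There are $c,C>0$, depending only on $k,p,m$, such that $L_k\ge c\max(1,n/r^k)$. Moreover, $L_k=\infty$ if $nh/r^k\ge C$.*

Combining Theorems 3.2, 3.3 and 4.1 gives the main result.

**Corollary 4.2.** *Fix $k\ge1$ and $p\ge5$, and let $n\ge4pr$ and $h\to0$. Over the class defined by (C1)–(C4), an efficient $k$-stage scheme exists if and only if $nh/r^{k-1}\to0$. The best worst-case performance is as follows.*

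| Population size | Performance relative to the oracle |
|---|---|
| $n=o(r^{k-1}/h)$ | The oracle variance is attained |
| $r^{k-1}/h\lesssim n\lesssim r^k$ | Its order is attained, but not its constant |
| $r^k\lesssim n=o(r^k/h)$ | $L_k\asymp n/r^k$ |
| $n\ge Cr^k/h$ | $L_k=\infty$ |

For $h\asymp1/r$, efficiency is possible exactly when $r/n^{1/k}\to\infty$. In particular, a two-step algorithm needs $r\gg\sqrt n$, and it has no finite guarantee when $r$ is below a small multiple of $n^{1/3}$.

The first two thresholds have different causes. To attain the oracle order, it is enough that the last stage includes the most informative subjects. To attain the constant, their information must be known before the last stage, because it determines how the rest of the budget should be spent.

## 5. Conclusion

When the quantiles are linear near the target level and (C2)–(C4) hold, density-dependent optimal subsampling can be carried out without knowing or bounding the densities. For $p\ge5$, we have found exactly when a given number of stages suffices.

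The results concern the number of measured subjects rather than computing time. The constants have not been optimized, and no numerical study is reported. The lower bounds use populations whose scale ratio grows with $n$, so they do not rule out two-step methods under bounded heteroscedasticity. The sharp thresholds for $p\le4$ remain open.

## Auxiliary lemmas and proofs of the theorems

By (C2), $\sigma_{ij}(u)/\sigma_{ij}\in[1/2,3/2]$. Integrating $\sigma_{ij}(\cdot)$ gives two facts. For $|u-\tau|\le\eta/2$ and all $s$,
$$|F_{ij}(x_{ij}^\top\beta(u)+s)-u|\ge\min\{\eta/2,\ 2|s|/(3\sigma_{ij})\}.\tag{4}$$
For $|s|\le\eta/2$,
$$|F_{ij}(x_{ij}^\top\beta_0+\sigma_{ij}s)-\tau-s|\le s^2/\eta.\tag{5}$$

**Lemma A.1.** *Let $y_{ij}=z_{ij}^\top b+e_{ij}$ for $(i,j)\in W$, with independent subjects, $j\le m$, $\|z_{ij}\|\le\omega$ and $P(e_{ij}\le0)=u$. Take an independent Poisson sample of subjects with probabilities $q_i$, where*
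$$\sum_Wq_iz_{ij}z_{ij}^\top\succeq\lambda I,\qquad\sum_Wq_i\|z_{ij}\|^2\le\Lambda.$$
*Suppose that $|P(e_{ij}\le s)-u|\ge|s|/G$ for $|s|\le\omega t$. There is an absolute constant $C_0$ such that, if $\chi\ge1$ and*
$$t\ge C_0G(\sqrt{m\Lambda\chi}+m\omega\chi)/\lambda,$$
*then with probability at least $1-e^{-\chi}$ every $u$-quantile regression fit $\hat b$ on the sample has $\|\hat b-b\|<t$.*

*Proof.* Let $\xi_i$ be the sampling indicators and $\ell(s)=s(u-1\{s<0\})$. Put
$$\mathcal L(\Delta)=\sum_W\xi_i\{\ell(e_{ij}-z_{ij}^\top\Delta)-\ell(e_{ij})\}.$$
For $\|\Delta\|=t$,
$$\operatorname E\mathcal L(\Delta)=\sum_Wq_i\int_0^{z_{ij}^\top\Delta}\{P(e_{ij}\le s)-u\}\,ds\ge\frac{\lambda t^2}{2G}.$$
Let $Z=\sup_{\|\Delta\|\le t}|\mathcal L-\operatorname E\mathcal L|$. Symmetrization and contraction, applied to each $j$ separately, give
$$\operatorname EZ\le4t\sum_j\Big(\sum_iq_i\|z_{ij}\|^2\Big)^{1/2}\le4t\sqrt{m\Lambda}.$$

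The centred contributions of the subjects are independent. They are bounded by $b_*=2m\omega t$ and have total variance at most $s_*^2=m\Lambda t^2$. Talagrand's inequality [17] gives $Z\le C(\operatorname EZ+s_*\sqrt\chi+b_*\chi)$ with probability at least $1-e^{-\chi}$, for an absolute $C$. If $C_0$ is large, then $\mathcal L>0$ on the sphere $\|\Delta\|=t$ on this event. Convexity and $\mathcal L(0)=0$ finish the proof. ∎

### Proof of Theorem 3.1

The inclusion probability is at most
$$\sum_{l\ge1}q_l=s_0\{4p\log(p/\delta)+16p\}/N'\le D_0/N'.$$

Suppose that (a)–(c) are performed, and let $f$ be the fraction of $W$ that is resolved. If $\hat g=0$, then $f=1$. Otherwise (1) gives $1/(2d)\le f+1/(4d)$. In either case at least $|W|/(4d)\ge|U|/(4p)$ observations are removed. By induction, $|U|\le N'\vartheta^{1-l}$ after iteration $l$, so at most $N'$ observations remain at the end.

To prove (2), consider an iteration $l$ in which (a)–(c) are performed. Condition on the samples used earlier and on their responses. The current $U$ is then fixed and contains none of those subjects. Hence $P_l$ and the responses in $U$ keep their original law.

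Define $b(u)\in\mathbb R^d$ by $(Tx)^\top b(u)=x^\top\beta(u)$ for $x\in\mathcal V$, and set $g=\{b(\tau+\alpha\eta)-b(\tau)\}/(\alpha\eta)$. Averaging (C2) over $[\tau,\tau+\alpha\eta]$ gives
$$|(Tx_{ij})^\top g/\sigma_{ij}-1|\le\alpha/4.\tag{6}$$
In particular, $z_{ij}^\top g>0$ and $\sigma_{ij}/\|Tx_{ij}\|\le8\|g\|/7$.

Put $\kappa=\alpha^2\eta/(32\sqrt p)$. We apply Lemma A.1 at both levels, with
$$\omega=1,\quad G=2\|g\|,\quad t=\kappa\|g\|,\quad\chi=2\chi_l,\quad\Lambda=q_l|W|,\quad\lambda=\Lambda/(2d).$$
The condition on the distribution functions follows from (4). Since $\Lambda\ge s_0\chi_ld/p$, we have $m\chi/\Lambda\le2048\kappa^2/(C_1d^2)$, so the condition on $t$ holds for large $C_1$. Thus both fits have error at most $\kappa\|g\|$, except with probability $2e^{-2\chi_l}\le e^{-\chi_l}$.

On this event, $\|\hat g-g\|\le\alpha\|g\|/(16\sqrt p)$. A resolved observation therefore has
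$$z_{ij}^\top g\ge\frac{\|\hat g\|}{2\sqrt p}-\|\hat g-g\|\ge\frac{\|g\|}{4\sqrt p}.$$
It follows that $|z_{ij}^\top(\hat g-g)|\le(\alpha/4)z_{ij}^\top g$. Together with (6), this proves the second part of (2). Also,
$$|\hat\mu_{ij}-x_{ij}^\top\beta_0|\le4\sqrt p\,\kappa\,(Tx_{ij})^\top g\le\alpha\eta\sigma_{ij}/4,$$
and (5) gives the first part. Finally, $\sum_{l\ge1}e^{-\chi_l}\le\delta$. ∎

### Proof of Theorem 3.2

Here $c$, $C$ and the $O(\cdot)$ constants depend only on $p,m,\eta,\nu$. We choose $\rho$ small and then $D$ large. The event $\Omega$ is the intersection of the events below, each of which fails with probability $O(\rho)$.

*Budget.* We have $D_0\le C_\rho\log(2k)$ and $nh\ge1$, and
$$1\le N_{s-1}/N_s\le m\rho^{-3}(nh)^{1/(k-1)}.$$
For large $D$, condition (3) therefore ensures that
$$kD_0/N_*\le\rho^2,\qquad h\le\rho^{13},$$
and that Step 1 measures at most $\rho^2r$ subjects in expectation, including $P_0$. By Markov's and Chebyshev's inequalities, Steps 1 and 2 measure at most $\rho r$ and $(1-\rho)r$ subjects, except with probability $O(\rho)$. By Theorem 3.1, (2) holds in all pilot stages except with probability $\rho$.

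*Estimated information.* A subject outside $R_0$ was either drawn or is one of at most $N_*$ subjects still represented in $U$. The expected fraction of such subjects is at most $\rho^2+N_*/n\le2\rho^2$. Hence at least half of $P_0$ lies in $R_0$, except with probability $O(\rho^2)$.

Given the pilot stages, $\hat\psi_{ij}\ne\psi_{ij}$ with probability at most $\alpha$ for $i\in R_0$. The conditional mean of $\|\hat V-V_0\|$ is therefore $O(\alpha)$, and we may assume $\|\hat V-V_0\|\le\rho$. Since also $\|\hat\Gamma_i\Gamma_i^{-1}-I\|\le2\alpha$ and $\nu I\preceq V_0\preceq mI$,
$$\hat J_i\ \text{ and }\ \hat A_iV_0\hat A_i^\top\ \text{ lie between }(1-C\rho)J_i\text{ and }(1+C\rho)J_i,\qquad i\in R.\tag{7}$$

*Retained information.* Let $\bar\pi=(1-\rho)\pi^*+\rho\pi^\circ$ and $\ell_i=\operatorname{tr}\{J_iM(\bar\pi)^{-1}\}$. Then $\ell_i\le h/\rho$ and $\sum_i\bar\pi_i\ell_i=p$, so
$$\operatorname E\sum_{i\notin R}\bar\pi_i\ell_i\le p\Big(\frac{kD_0}{N_*}+\frac{|P_0|}n\Big)+\frac{N_*h}\rho\le C\rho^2.\tag{8}$$
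Except with probability $O(\rho)$, the sum is at most $\rho$. In that case $M(\bar\pi1_R)\succeq(1-\rho)M(\bar\pi)$.

Write $M=M(\hat\pi)$. The design $\bar\pi1_R$ is feasible in Step 2, so (7) gives
$$v_r\le\operatorname{tr}M^{-1}\le(1+C\rho)v_r.\tag{9}$$
The first-order condition for $\pi^D$ states that $\operatorname{tr}\{(\sum_i\pi_i^D\hat J_i)^{-1}\sum_i\pi_i\hat J_i\}\le p$ for every feasible $\pi$. Hence
$$\sum_i\pi_i\hat J_i\preceq p\sum_i\pi_i^D\hat J_i.\tag{10}$$
Taking $\pi=\bar\pi1_R$ yields $M\succeq c\rho^2M(\pi^\circ)$, and so $\operatorname{tr}(J_iM^{-1})\le C\rho^{11}$.

*Initial estimator.* Step 3 is linearly equivariant, so we work for now in coordinates with $M=I$. The vectors $w_{ij}=x_{ij}/\sigma_{ij}$ satisfy
$$\nu J_i\preceq\sum_jw_{ij}w_{ij}^\top\preceq mJ_i,$$
and hence $\|w_{ij}\|\le\rho^5$. Apply Lemma A.1 to the data divided by $\hat\sigma_{ij}$, with
$$q_i=\rho\hat\pi_i,\quad\omega=2\rho^5,\quad\lambda=c\rho,\quad\Lambda=C\rho,\quad G=3,\quad\chi=1/\rho,\quad t=C/\rho.$$
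Since $\omega t\le\eta$, (4) supplies the required hypothesis. Thus $\Delta=\bar\beta-\beta_0$ has $\|\Delta\|\le C/\rho$, except with probability $\rho$.

Moreover, $\operatorname E\|\sum_{S_2}J_i-(1-\rho)I\|_F^2\le\sum_i\hat\pi_i(\operatorname{tr}J_i)^2\le C\rho^{11}$. We may therefore assume that $\sum_{S_2}J_i=I+O(\rho)$. This completes the definition of $\Omega$.

*One-step estimator.* Condition on all samples and on all measured responses outside $S_2$. This determines whether $\Omega$ occurs. With $e_i=\psi_i(\bar\beta)-\psi_i+\hat\Gamma_iX_i\Delta$,
$$\tilde\beta-\beta_0=Z+Z',\qquad Z=\hat M^{-1}\sum_{S_2}\hat A_i\psi_i,\qquad Z'=\hat M^{-1}\sum_{S_2}\hat A_ie_i .$$
On $\Omega$, (7) gives $\hat M=I+O(\rho)$, $\operatorname EZ=0$ and $\operatorname{Cov}Z=I+O(\rho)$.

The numbers $d_{ij}=w_{ij}^\top\Delta$ satisfy $|d_{ij}|\le C\rho^4$ and $\sum_{S_2}\sum_jd_{ij}^2\le C/\rho^2$. By (2) and (5),
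$$|\operatorname Ee_{ij}|\le C\rho^4|d_{ij}|,\qquad\operatorname{Var}e_{ij}\le C\rho^4.$$
Since $\sum_{S_2}\|\hat A_i\|^2\le C$, the Cauchy–Schwarz inequality gives $\|\operatorname EZ'\|\le C\rho^3$. Independence across subjects then gives $\operatorname E\|Z'\|^2\le C\rho^4$.

In the original coordinates the error is $M^{-1/2}(Z+Z')$. Its conditional mean square is at most $(1+C\rho)\operatorname{tr}M^{-1}$, and (9) proves the first assertion. It follows that $\mathcal R_K\le1+\epsilon+K\epsilon$.

Under the asymptotic hypotheses, (3) eventually holds for each fixed $\rho$, and hence also for some sequence $\rho\to0$. This proves efficiency. The independent summands of $Z$ are $O(\rho^5)$, so the Lindeberg theorem gives $Z+Z'\to N(0,I)$ conditionally. The matrix $\hat M^{1/2}M^{-1/2}$ is fixed under the conditioning and has Gram matrix $I+O(\rho)$. This and (9) give the two limits. ∎

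### Proof of Theorem 3.3

Choose a small constant $\rho$ and then a large constant $D$, which may depend on $k$. Use Algorithm 1 with $\alpha=1/2$ and $\delta=\rho/k$. Put
$$\theta=\min\{1,(r/D)^k/n\},\qquad N_s=\rho r(r/D)^{k-1-s}\ \ (0\le s<k),\qquad N_k=kD_0/\rho .$$
With $c=D^{-k-1}$, the hypothesis gives $h\le\theta/D$ and $r\ge D$. The scheme has four steps.

1. Keep each subject independently with probability $\theta$, obtaining a set $\mathcal K$.
2. Run $k-1$ pilot stages on $\mathcal K$ with $(N,N')=(N_{s-1},N_s)$. Let $R$ be the set of undrawn, fully resolved subjects. Compute $\pi^D$ on $R$ with $\hat V=I$, taking the determinant on the span of their covariates.
3. In stage $k$, measure every subject still represented in $U$, together with a Poisson sample from $R$ with probabilities $\pi^D/2$.
4. Run Algorithm 1 on $U$ with $(N_{k-1},N_k)$, which needs no new measurement. Let $R'$ be the set of undrawn subjects that become fully resolved. Fit the quantile regression with weights $1/\hat\sigma_{ij}$ on $R'$ and the Poisson sample.

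The set $\mathcal K$ has at most $N_0$ observations, except with probability $m/(\rho D)$. The pilots have expected size at most $kD_0r/D$ and leave at most $\rho r$ subjects in $U$. So, except with probability $O(\rho)$, the budget is respected and (2) holds throughout. If $\mathcal K$ is too large or the budget would be exceeded, the scheme returns $0$.

Let $\bar\pi=(\pi^*+\pi^\circ)/2$, and use coordinates with $M(\bar\pi)=I$. Then $\ell_i=\operatorname{tr}J_i\le2h$, and
$$\operatorname E\|M(\bar\pi1_{\mathcal K})-\theta I\|_F^2\le2p\theta h\le2p\theta^2/D.$$
As in (8), the expected value of $\sum\bar\pi_i\ell_i$ over the subjects of $\mathcal K$ that are drawn or left unresolved is at most
$$\theta pkD_0/N_k+2hN_k\le(p+1)\rho\theta.$$
Hence $M(\bar\pi1_{R\cup R'})\succeq\theta M(\bar\pi)/2$, except with probability $O(\rho)$.

Let $q_i=\pi_i^D/2$ on $R$ and $q_i=1$ on $R'$. The matrices $\hat J_i$ and $J_i$ agree up to constant factors, so (10) gives $M(q)\succeq c'\theta M(\bar\pi)$. Neither the responses in $R\cup R'$ nor the last Poisson indicators have been used to determine $q$ or the weights.

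Now apply Lemma A.1 in coordinates with $M(q)=I$. Take $G=\chi=3$, constant $\lambda,\Lambda,t$, and $\omega^2\le Ch/\theta\le C/D$. With conditional probability at least $1-e^{-3}$, in the original coordinates,
$$\|\tilde\beta-\beta_0\|^2\le t^2\operatorname{tr}M(q)^{-1}\le Cv_r/\theta\le CD^k\max(1,n/r^k)\,v_r .$$
The total failure probability is $e^{-3}+O(\rho)\le1/5$. ∎

### A family of populations for the lower bounds

Let $n_0=\lceil p/h\rceil$, so that $n_0\le\min(r,2p/h)$. Take an integer $2\le N\le n/(4n_0)$, a number $\sigma_0\in(0,1]$ and a large $H$. Covariates are constant over visits and belong to $\mathbb R^{p-3}\times\mathbb R^3$. Let $\mathbf e_l$ denote the basis vectors of $\mathbb R^{p-3}$. There are two kinds of groups.

- *Cell $t$*, for $t=1,\dots,N$, has $n_0$ subjects for each sign in
$$x=\big(\pm\sqrt{\sigma_0}\,1\{t\text{ even}\}\,\mathbf e_1,\ H(1,t,t^2)\big).$$
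- *Reserve $l$*, for $l=1,\dots,p-3$, has at least $r$ subjects for each sign in
$$x=\big(\pm\lambda_l\mathbf e_l,\ H(0,0,1)\big),$$
where $\lambda_1=1$, $\lambda_2\in\{1,H\}$, and $\lambda_l=H$ for $l\ge3$.

Since $n\ge4pr$, the reserves can be sized to give $n$ subjects in total.

For an unknown $a\in\{1,\dots,N\}$, let
$$y_{ij}=x_i^\top\beta_0+\sigma_ie_{ij},\qquad\sigma_i=x_i^\top\gamma,\qquad\gamma=H^{-1}(0,\dots,0,\ a^2+\sigma_0,\ -2a,\ 1)^\top.$$
Thus $\sigma_i=(t-a)^2+\sigma_0$ in cell $t$, and $\sigma_i=1$ in the reserves. The errors are independent, with density $e^{s/\tau}$ for $s<0$ and $e^{-s/(1-\tau)}$ for $s\ge0$.

The ratio $\sigma_{ij}(u)/\sigma_{ij}$ equals $\tau/u$ for $u\le\tau$ and $(1-\tau)/(1-u)$ for $u\ge\tau$. Hence (C1)–(C3) hold. With $\iota=m/\{\tau(1-\tau)\}$, the matrix $J_i=\iota x_ix_i^\top/\sigma_i^2$ is exactly the Fisher information of subject $i$ for $\beta_0$.

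By the Kiefer–Wolfowitz theorem [18], some probability measure on the distinct covariate vectors gives all of them leverage at most $p$. Each vector is shared by at least $n_0$ subjects, so $n_0$ times this measure defines a design in $\Pi_r$. Its leverages are at most $p/n_0\le h$, which proves (C4).

For designs that treat the two signs equally, $M(\pi)$ consists of a diagonal block and a $3\times3$ block. As $H\to\infty$, an arbitrarily small mass makes the variance of every coordinate scaled by $H$ negligible. Therefore
$$\limsup_{H\to\infty}\ \iota v_r\le\begin{cases}1/(r-1)+\sigma_0,&\lambda_2=1,\ a\text{ even},\\ 4/r,&\lambda_2=1,\ a\text{ odd},\\ \sigma_0/n_0,&\lambda_2=H,\ a\text{ even}.\end{cases}\tag{11}$$
The first bound puts mass $1$ on cell $a$ and $r-1$ on reserve 2. The second puts $r/2$ on each of reserves 1 and 2. The third puts $n_0$ on cell $a$.

**Lemma A.2.** *Let $N=B^{k-1}N'$ for positive integers $B,N'$. Fix $\beta_0$, and let $a$ be uniform. Consider a scheme that measures at most $r'$ cell subjects in each of its first $k-1$ stages, and let $\mathcal F$ consist of its seed and the responses from those stages. Then the law of $(a,\mathcal F)$ is within total variation distance*
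$$(k-1)\sqrt{14mr'/B}$$
*of a law $Q$ with the following property. Given $\mathcal F$ and the block of $N'$ consecutive integers containing $a$, the index $a$ is uniform on that block.*

*Proof.* Partition $\{1,\dots,N\}$ into consecutive blocks of length $n_s=N/B^s$, for $1\le s\le k-1$. Let $\mathcal B_s$ be the block containing $a$, let $a_s$ be its first element, and let $\mathcal B_0=\{1,\dots,N\}$. Under $Q$, generate the responses of stage $s$ with $a_s$ in place of $a$. Then $\mathcal F$ depends on $a$ only through $\mathcal B_{k-1}$, which gives the stated property. Similarly, given $\mathcal B_{s-1}$, the subjects chosen in stage $s$ are independent of $\mathcal B_s$ under $Q$.

The Hellinger affinity between the error laws with scales $\sigma$ and $\sigma'$ is $2\sqrt{\sigma\sigma'}/(\sigma+\sigma')$. One minus this is at most $\{(\sigma-\sigma')/(\sigma+\sigma')\}^2$. For a response from cell $t$ under $a$ and $a_s$, this bound is at most
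$$\min\{1,\ n_s^2/\operatorname{dist}(t,\mathcal B_s)^2\}.$$
Its sum over the $B$ possible blocks $\mathcal B_s$ is at most $3+2\sum_{l\ge1}l^{-2}<7$. Reserve responses have the same law in both cases.

Affinities multiply over independent responses, and total variation is at most $\{2(1-\text{affinity})\}^{1/2}$. By Jensen's inequality, the two conditional laws of stage $s$ have $Q$-expected distance at most $\sqrt{14mr'/B}$. Replacing these conditional laws one stage at a time proves the lemma. ∎

**Lemma A.3.** *Fix $a$ and a vector $\beta_0$ with $\beta_{01}=0$. Suppose that the measured set $S$ satisfies $\sum_{i\in S}(J_i)_{11}\le I_*$ with probability at least $3/4$. Then, after possibly changing $\beta_{01}$,*
$$P\{\|\tilde\beta-\beta_0\|^2\ge1/(16I_*)\}\ge1/4 .$$

*Proof.* Halt the scheme before any stage that would take the sum above $I_*$, and let $E$ be the event that it is not halted. Since the error density is at most $1$, the Kullback–Leibler divergence for subject $i$ between $\beta_{01}=0$ and $\beta_{01}=b$ is at most $b^2(J_i)_{11}/2$. Take $b=1/(2\sqrt{I_*})$. By the chain rule and Pinsker's inequality, the two halted experiments are within total variation distance $1/4$.

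If $P_0(\tilde\beta_1\ge b/2)\ge1/4$, the claim holds at $\beta_{01}=0$. Otherwise $P_0(E,\tilde\beta_1<b/2)\ge1/2$. Then $P_b(E,\tilde\beta_1<b/2)\ge1/4$, and the claim holds at $\beta_{01}=b$. ∎

### Proof of Theorem 4.1

*Part (a).* Note that $r\ge p/h\to\infty$. Take $\lambda_2=1$ and $\sigma_0=n^{-2}$. By (11), we can choose $H$ so that $\iota rv_r\le1+o(1)$ for all even $a$, and $\iota rv_r\le5$ for all odd $a$.

Give $\zeta=\sqrt{\iota r}\,\beta_{02}$ the squared-cosine prior on $[-t_0,t_0]$, whose Fisher information is less than $10/t_0^2$. Set the other coefficients to zero. Let $w\le1$ be the number of subjects measured in reserve 2, divided by $r$. The scores of successive subjects are martingale differences, so the experiment has Fisher information $\operatorname Ew$ for $\zeta$.

The van Trees inequality [19] bounds the Bayes risk below by the reciprocal of the sum of the average information and the prior information. Apply it to $\sqrt{\iota r}\,\tilde\beta_2$ clipped to $[-t_0,t_0]$, whose squared error is at most $\min\{\iota r\|\tilde\beta-\beta_0\|^2,4t_0^2\}$. For every even $a$,
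$$\{1+o(1)\}\,\mathcal R_{4t_0^2}\ge\frac1{\operatorname Ew+10/t_0^2},\tag{12}$$
where the expectation includes the prior. Since $w\le1$, this proves the first claim.

Now suppose that the schemes are efficient and that $nh/r^{k-1}$ is bounded away from zero along a subsequence. Take $N'=2$. For $k\ge2$, take $B=\lfloor\{n/(8n_0)\}^{1/(k-1)}\rfloor$, so that eventually $B\ge c_1r$ for some $c_1>0$. For $k=1$, take $N=2$. Choose $\varepsilon\le1/640$ so small that the distance in Lemma A.2 is at most $1/32$ when $r'=\varepsilon r$.

Let $E$ be the event that at most $\varepsilon r$ subjects outside reserve 2 are measured. For large $t_0$, efficiency and (12) give $\operatorname Ew\ge1-\varepsilon^2$ eventually, for all even $a$. By Markov's inequality, $P(E\mid a\text{ even})\ge1-\varepsilon$.

Halt the scheme before any stage that would violate $E$. The event of not halting is determined by $\mathcal F$, and it has the same probability as $E$. Apply Lemma A.2 to the halted scheme, conditionally on $\beta_{02}$. Under $Q$, the parity of $a$ is independent of $\mathcal F$. Hence
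$$P(E\mid a\text{ odd})\ge1-\varepsilon-4/32\ge3/4.$$

Fix an odd $a$ and a value of $\beta_{02}$ for which $P(E)\ge3/4$. For odd $a$, $(J_i)_{11}\le\iota$ for every subject, and $(J_i)_{11}=0$ in reserve 2. Lemma A.3 with $I_*=\iota\varepsilon r$ gives a population in which
$$\|\tilde\beta-\beta_0\|^2\ge v_r/(80\varepsilon)\ge8v_r$$
with probability at least $1/4$. Thus $\mathcal R_8\ge2$ along the subsequence, which contradicts efficiency.

*Part (b).* Take $\lambda_2=H$ and $\beta_0=0$. For each $\sigma_0$, choose $H$ by (11) so that $v_r\le2\sigma_0/(\iota n_0)$ for all even $a$. We claim that $N$ can be chosen so that, for every scheme and some even $a$, at most
$$Y=\lfloor C_3n_0\min(1,r^k/n)\rfloor$$
subjects of cell $a$ are measured with probability at least $3/4$. Here $C_3$ depends only on $k$ and $m$.

Let $B=3584k^2mr$, and let $N'$ be the largest even integer not exceeding $n/(4n_0B^{k-1})$. If $n/r^k$ exceeds a suitable constant $C_2\ge1$, then $N'\ge2$ and $N'\ge n/(8n_0B^{k-1})$. In this case take $N=B^{k-1}N'$ and apply Lemma A.2 with $r'=r$. The distance is at most $1/16$.

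The whole measured set, including stage $k$, is determined by $\mathcal F$. Under $Q$, the expected number of measured subjects in cell $a$ is therefore at most $r/N'$. Under the true law, this number exceeds $16r/N'$ with probability at most $1/8$. Conditioning on $a$ being even proves the claim in this case. If $n/r^k\le C_2$, the claim holds with $N=a=2$ and $C_3\ge2C_2$, because a cell has only $2n_0$ subjects.

For even $a$, we have $(J_i)_{11}=\iota/\sigma_0$ in cell $a$ and $(J_i)_{11}\le\iota$ elsewhere. Lemma A.3 with $I_*=\iota(Y/\sigma_0+r)$ gives
$$L_k\ge\frac{n_0}{32(Y+r\sigma_0)}.$$
Taking $\sigma_0=n^{-2}$ yields $L_k\ge c\max(1,n/r^k)$. If $nh/r^k>2pC_3$, then $Y=0$, and letting $\sigma_0\to0$ yields $L_k=\infty$. ∎
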